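# A Short Convergence Proof for Gradient Tracking over Delay-Prone Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the theorem of Makridis et al. that the R-ADD-OPT algorithm converges exponentially over strongly connected digraphs with fixed heterogeneous delays. We write the algorithm as a scalar integrator plus a stable linear filter, and we sum a single energy inequality for the integrator. No system of coupled error bounds, spectral-radius computation or perturbation lemma is needed. The proof gives convergence for $0<\alpha<2/(L(1+2K))$, where $L$ is the smoothness constant and $K$ depends only on the delayed network. This range contains the whole range of the original theorem.

## I. Introduction

Consider $n$ agents, each of which knows one function $f_j:\mathbb R\to\mathbb R$, and which must jointly solve
$$\min_z\ \frac1n\sum_{j=1}^n f_j(z) \tag{1}$$
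by exchanging messages over one-way links. Combining gradient tracking with ratio consensus solves this problem at an exponential rate with a constant step-size. The resulting algorithms take four lines to state, but their convergence proofs are considerably longer.

For delay-free digraphs, Xi et al. [2] analyzed the ADD-OPT algorithm by bounding the consensus, optimality and tracking errors in terms of one another. They then located the eigenvalues of a $3\times3$ matrix and removed a time-varying perturbation with a lemma of Polyak. Nedić et al. [3] analyzed Push-DIGing through a cycle of gain estimates in exponentially weighted norms. For delayed links, Makridis et al. [1] introduced R-ADD-OPT and transferred the argument of [2] to the augmented digraph of [4]. Doostmohammadian et al. [5] took the same route. Other delay-tolerant tracking algorithms are studied in [6], [7].

A second line of work treats an optimization algorithm as a linear system in feedback with the gradient [8]. Moalemi and Forbes [9] applied passivity to gradient descent, and Han [10] applied dissipativity and co-coercivity to gradient tracking. Closest to our approach, Tian et al. [11] separated the average dynamics from the remaining modes and obtained exact rates. Their argument diagonalizes the weight matrix orthogonally, which is generally impossible for delayed digraphs. On digraphs, Liang et al. [12] unrolled the Push-Pull recursion and measured the network by sums of norms of matrix powers. Table I compares the nearest analyses.

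*Table I: Proofs of exponential convergence for gradient tracking.*

| Analysis | Digraphs | Delays | Main tools |
|---|---|---|---|
| [2] | yes | no | three coupled bounds, spectral radius, perturbation lemma |
| [3] | yes | no | cycle of gain estimates |
| [11] | no | no | diagonalization, Routh criterion, small gain |
| [1], [5] | yes | fixed | those of [2] |
| **This paper** | yes | fixed | one convolution bound, one scalar inequality |

In this work, we prove [1, Theorem 1] on its full step-size range without using any lemma of [1] or [2]. The method is the classical passivity argument with exponential weights [13], written out directly. Two observations make it short here. First, the consensus and tracking errors need no separate estimates, since they enter only through one explicit convolution. Second, the time-varying denominators of ratio consensus only multiply the slopes of the local gradients by factors that tend to one.

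## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The all-ones vector in $\mathbb R^n$ is $\mathbf 1_n$. A vector in $\mathbb R^n$ is padded with zeros when it is used in a larger space. A term such as $tA^{t-1}$ is zero when $t=0$.

### B. Network Model

The agents are the nodes $1,\dots,n$ of a digraph $\mathcal G$, with $n\ge2$. Node $i$ has $d_i^{\rm out}$ out-neighbors. It sets $p_{ji}=1/(1+d_i^{\rm out})$ if $j=i$ or $j$ is one of them, and $p_{ji}=0$ otherwise. Thus $P=(p_{ji})$ is column-stochastic.

### C. Assumptions

We use the assumptions of [1].

- **A1.** The digraph $\mathcal G$ is strongly connected.
- **A2.** Every node knows its out-degree.
- **A3.** Every $f_j$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, where $0<\mu\le L$. The minimizer of (1) is denoted by $z^*$.
- **A4.** The link from $i$ to $j$ has a fixed integer delay $0\le\tau^{ji}\le\bar\tau$, and $\tau^{jj}=0$.

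## III. Distributed Optimization over Delayed Digraphs

### A. Delayed Digraph Augmentation

Following [4], we attach to each actual node a chain of $\bar\tau$ virtual nodes that hold messages in transit. This gives $\bar n=n(\bar\tau+1)$ nodes, with the actual ones listed first. Let $P^{(r)}$ retain the entries of $P$ whose links have delay $r$, and be zero elsewhere. The augmented weight matrix
$$\Xi=\begin{pmatrix}P^{(0)}&I&&\\ \vdots&&\ddots&\\ P^{(\bar\tau-1)}&&&I\\ P^{(\bar\tau)}&0&\cdots&0\end{pmatrix}$$
is column-stochastic, although it may be reducible.

### B. The R-ADD-OPT Algorithm

Let $\nabla\mathbf f(\mathbf z)=(\nabla f_j(z^j))_{j\le n}$. The algorithm analyzed in [1, Eq. (6)] is
$$\begin{aligned}
\mathbf x_{k+1}&=\Xi\mathbf x_k-\alpha\mathbf w_k,\\
\mathbf y_{k+1}&=\Xi\mathbf y_k,\\
z^j_{k+1}&=x^j_{k+1}/y^j_{k+1}\qquad(j\le n),\\
\mathbf w_{k+1}&=\Xi\mathbf w_k+\nabla\mathbf f(\mathbf z_{k+1})-\nabla\mathbf f(\mathbf z_k),
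\end{aligned}\tag{2}$$
where $\mathbf x_k,\mathbf y_k,\mathbf w_k\in\mathbb R^{\bar n}$. It starts from arbitrary $\mathbf x_0,\mathbf z_0\in\mathbb R^n$, with $\mathbf y_0=\mathbf 1_n$ and $\mathbf w_0=\nabla\mathbf f(\mathbf z_0)$. The ratios are defined because $y_k^j\ge p_{jj}^k>0$ for $j\le n$.

The node-level update printed in [1, Eq. (5)] is presented there as equivalent to (2), but its $w$-terms differ. We take (2) as the definition, since it is the form analyzed in [1] and the one that reduces to ADD-OPT when $\bar\tau=0$. Appendix B shows that the printed variant converges for small step-sizes, but not on the whole stated range.

## IV. Convergence Analysis

We use three elementary lemmas, whose proofs are in Appendix A. The first is a standard fact about Markov chains.

**Lemma 1 (Mixing).** *There are $\gamma\in(0,1)$ and a probability vector $\boldsymbol\pi=\Xi\boldsymbol\pi$, with $\pi_j>0$ for $j\le n$, such that*
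$$E_k:=\Xi^k-\Xi_\infty=O(\gamma^k),\qquad\text{where }\Xi_\infty=\boldsymbol\pi\mathbf 1_{\bar n}^\top .$$
*In particular, $\mathbf y_k\to n\boldsymbol\pi$.*

Let $D$ be the $\bar n\times\bar n$ diagonal matrix with entries $1/(n\pi_j)$ for $j\le n$ and zeros elsewhere. Define
$$M_t=(t+1)E_t-tE_{t-1},\qquad K=\sum_{t\ge0}|DM_t|,\qquad \alpha^\star=\frac{2}{L(1+2K)} .$$
By Lemma 1, $K$ is finite. We measure the errors by
$$\mathbf u_k=\mathbf x_k-z^*\mathbf y_k,\qquad \mathbf g_k=\nabla\mathbf f(\mathbf z_k)-\nabla\mathbf f(z^*\mathbf 1_n).$$
The second lemma is an identity obtained by unrolling (2).

**Lemma 2 (Integrator plus filter).** *There are scalars $m_k$ and vectors $\mathbf r_k=O(k\gamma^k)$ such that*
$$m_{k+1}=m_k-\frac\alpha n\mathbf 1_n^\top\mathbf g_k,\qquad
\mathbf u_k=nm_k\boldsymbol\pi+\mathbf r_k-\alpha\sum_{t<k}M_t\,\mathbf g_{k-1-t}. \tag{3}$$

Next, we recall the step-size bound of [1, Eq. (16)]. Fix a norm $\|\cdot\|$ and constants $\sigma\in(0,1)$ and $c,d>0$ such that, for all $\mathbf a$,
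$$\|\Xi\mathbf a-\Xi_\infty\mathbf a\|\le\sigma\|\mathbf a-\Xi_\infty\mathbf a\|,\qquad |\mathbf a|\le c\|\mathbf a\|,\qquad\|\mathbf a\|\le d|\mathbf a|. \tag{4}$$
Such norms exist because $\Xi-\Xi_\infty$ has spectral radius below one. A weighted Euclidean norm is used in [1], and we allow any norm satisfying (4). Put
$$\xi=|\Xi-I|,\qquad \epsilon=|I-\Xi_\infty|,\qquad y=\sup_{k,j}y_k^j,\qquad \tilde y=\sup_{k,\ j\le n}1/y_k^j .$$
The last supremum runs over the actual nodes, since the virtual nodes start at zero. Any larger value of $\tilde y$ only decreases the bound, which is
$$\bar\alpha=\min\left\{\frac{\sqrt{\delta^2+4\bar n\mu(1-\sigma)^2\theta}-\delta}{2\theta},\ \frac1{\bar nL}\right\}, \tag{5}$$
with $\delta=\bar n\mu cd\epsilon L\tilde y(1-\sigma+\xi)$ and $\theta=cd\epsilon L^2y\tilde y^2(L+\bar n\mu)$. These constants are needed only for the following comparison.

**Lemma 3 (Step-size range).** $\bar\alpha\le\alpha^\star$.

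**Theorem 1.** *Let A1–A4 hold. For every $\alpha\in(0,\alpha^\star)$, and hence for every $\alpha\in(0,\bar\alpha)$, there is $\lambda>1$ such that the iterates of (2) satisfy*
$$|\mathbf z_k-z^*\mathbf 1_n|+|\mathbf x_k-z^*\mathbf y_k|+|\mathbf w_k|=O(\lambda^{-k}).$$

*Proof.* Take $\lambda\in(1,1/\gamma)$, to be chosen close to $1$, and set
$$\|\mathbf a\|_T=\Big(\sum_{k=0}^T\lambda^{2k}|\mathbf a_k|^2\Big)^{1/2},\qquad K_\lambda=\sum_{t\ge0}\lambda^{t+1}|DM_t|<\infty .$$
The letter $C$ denotes constants that do not depend on $T$.

*The filter.* Put $\mathbf e_k=D\mathbf u_k-m_k\mathbf 1_n$. Since $nD\boldsymbol\pi=\mathbf 1_n$, (3) gives $\mathbf e_k=D\mathbf r_k-\alpha\sum_{t<k}DM_t\mathbf g_{k-1-t}$. Delaying a sequence by $t+1$ steps multiplies $\|\cdot\|_T$ by at most $\lambda^{t+1}$. The triangle inequality therefore gives
$$\|\mathbf e\|_T\le C+\alpha K_\lambda\|\mathbf g\|_T. \tag{6}$$

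*The gradients.* For $j\le n$ and $k\ge1$, A3 and the definition of $z_k^j$ give
$$g_k^j=h_k^j\,(z_k^j-z^*)\ \text{ with } h_k^j\in[\mu,L],\qquad (D\mathbf u_k)^j=\frac{y_k^j}{n\pi_j}\,(z_k^j-z^*).$$
The factor $y_k^j/(n\pi_j)$ tends to $1$, so it eventually lies in $[1/\lambda,\lambda]$. Hence, for all large $k$,
$$\mathbf g_k^\top D\mathbf u_k\ge\frac{|\mathbf g_k|^2}{\lambda L},\qquad \sqrt n\,|m_k|=|D\mathbf u_k-\mathbf e_k|\le\frac\lambda\mu|\mathbf g_k|+|\mathbf e_k|. \tag{7}$$

*The integrator.* Squaring the recursion for $m_k$, and using $(\mathbf 1_n^\top\mathbf g_k)^2\le n|\mathbf g_k|^2$, we get
$$nm_{k+1}^2\le nm_k^2-2\alpha\,\mathbf g_k^\top(D\mathbf u_k-\mathbf e_k)+\alpha^2|\mathbf g_k|^2 .$$
Subtract $\lambda^{-2}nm_k^2$ and apply (7). For all large $k$,
$$n\big(m_{k+1}^2-\lambda^{-2}m_k^2\big)\le\Big(\alpha^2-\frac{2\alpha}{\lambda L}\Big)|\mathbf g_k|^2+2\alpha|\mathbf g_k||\mathbf e_k|+(1-\lambda^{-2})\Big(\frac\lambda\mu|\mathbf g_k|+|\mathbf e_k|\Big)^2 .$$
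Multiply by $\lambda^{2k}$ and sum over $k\le T$, absorbing the finitely many early indices into $C$. The left side telescopes to at least $-nm_0^2$. By the Cauchy–Schwarz and triangle inequalities,
$$\Big(\frac{2\alpha}{\lambda L}-\alpha^2\Big)\|\mathbf g\|_T^2\le C+2\alpha\|\mathbf g\|_T\|\mathbf e\|_T+(1-\lambda^{-2})\Big(\frac\lambda\mu\|\mathbf g\|_T+\|\mathbf e\|_T\Big)^2 .$$
Inserting (6) yields $q(\lambda)\|\mathbf g\|_T^2\le C(1+\|\mathbf g\|_T)$, where
$$q(\lambda)=\frac{2\alpha}{\lambda L}-\alpha^2(1+2K_\lambda)-(1-\lambda^{-2})\Big(\frac\lambda\mu+\alpha K_\lambda\Big)^2 .$$
As $\lambda\downarrow1$, $q(\lambda)$ tends to $2\alpha/L-\alpha^2(1+2K)$, which is positive because $\alpha<\alpha^\star$. Fix $\lambda$ with $q(\lambda)>0$. Then $\|\mathbf g\|_T$ is bounded in $T$, so
$$|\mathbf z_k-z^*\mathbf 1_n|\le|\mathbf g_k|/\mu=O(\lambda^{-k}).$$
The same rate passes in turn to $\mathbf e_k$ by (6), to $m_k$ by (7), to $\mathbf u_k$ by (3), and to $\mathbf w_k=(\Xi\mathbf u_k-\mathbf u_{k+1})/\alpha$. ∎

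**Remark 1.** The bound $\alpha^\star$ can be computed in advance from $L$ and $\Xi$, and does not involve $\mu$. Only finitely many $\Xi$ are compatible with given $\mathcal G$ and $\bar\tau$. The largest of their constants $K$ gives a range valid for every delay pattern bounded by $\bar\tau$.

**Remark 2.** In [1], the bound (5) is derived from Lemma 4 of that paper, which assigns the contraction factor $1-\bar n\alpha\mu$ to the averaged iterate. That factor is too small. For $f_j(z)=\mu z^2/2$, doubly stochastic $P$, no delays and equal nonzero initial values, (2) is gradient descent with factor exactly $1-\alpha\mu$. Theorem 1 shows that the range (5) is nevertheless valid.

## V. Numerical Example

Let $f_j(z)=z^2/2$, so that $L=\mu=1$, and take a doubly stochastic $P$ with no delays. For use in Appendix B, we allow the update $\mathbf x_{k+1}=P\mathbf x_k-\alpha B\mathbf w_k$, which is that of (2) when $B=I$.

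Start from $\mathbf x_0=\mathbf z_0=\mathbf a\neq\mathbf 0$, where $P\mathbf a=\nu\mathbf a$ and $B\mathbf a=\beta\mathbf a$. Then $\mathbf z_k=a_k\mathbf a$, where $a_0=1$, $a_1=\nu-\alpha\beta$, and $(a_k)$ obeys the linear recurrence with characteristic polynomial
$$\chi(\zeta)=(\zeta-\nu)^2+\alpha\beta(\zeta-1). \tag{8}$$
If its roots are $\zeta_1,\zeta_2$, then $a_{k+1}-\zeta_2a_k=\zeta_1^k(\zeta_1-\nu)$. Thus $|\zeta_1|>1$ forces divergence. For complex $\mathbf a$, its real or imaginary part gives a divergent real trajectory.

Now let $B=I$, and let $\mathcal G$ be the complete bipartite graph with $N\ge2$ nodes on each side. The eigenvalues of $P$ are $1$, $1/(N+1)$ and $-\sigma$, where $\sigma=(N-1)/(N+1)$. In the Euclidean norm, $c=d=\epsilon=y=\tilde y=1$ and $\xi=1+\sigma$. Moreover, $D=I$ and $|M_t|=(t+1)\sigma^t+t\sigma^{t-1}$, so $K=2/(1-\sigma)^2$.

For $\nu=-\sigma$ we have $\chi(-1)=(1-\sigma)^2-2\alpha$. Hence there is a root below $-1$ whenever $\alpha>1/K$. Since $K\alpha^\star\to1$ as $N\to\infty$, the bound $\alpha^\star$ cannot be enlarged by any universal factor greater than one. Table II evaluates these formulas.

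*Table II: Step-size bounds on complete bipartite graphs.*

| $N$ | 2 | 3 | 5 |
|---|---|---|---|
| $\bar\alpha$ of [1] | 0.19778 | 0.11701 | 0.05395 |
| $\alpha^\star$ | 0.20000 | 0.11765 | 0.05405 |
| divergence above | 0.22222 | 0.12500 | 0.05556 |

## VI. Conclusions

In this paper, we derived the exponential convergence of R-ADD-OPT from one convolution bound and one scalar energy inequality. The proof covers reducible augmented matrices, and its step-size range contains that of [1]. We have not addressed the conjecture of [1] on time-varying delays.

## Appendix

### A. Proofs of the Lemmas

**Proof of Lemma 1.** We use Doeblin's argument. By A1, every node of the augmented digraph has a path to every actual node, and actual nodes have self-loops. Hence the first $n$ rows of $\Xi^{\bar n}$ are positive.

Let $\kappa>0$ be the smallest entry of the first row. Subtracting $\kappa$ from each entry of that row leaves a nonnegative matrix with column sums $1-\kappa$, and does not change the action on zero-sum vectors. So $\Xi^{\bar n}$ contracts the invariant subspace of zero-sum vectors by the factor $1-\kappa$ in the $\ell^1$ norm.

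Let $\boldsymbol\pi$ be a stationary probability vector of $\Xi$. The columns of $E_0$ have zero sum, so $E_k=\Xi^kE_0$ decays geometrically. Finally, $\boldsymbol\pi=\Xi^{\bar n}\boldsymbol\pi$ gives $\pi_j>0$ for $j\le n$. ∎

**Proof of Lemma 2.** Put $\mathbf g^*=\nabla\mathbf f(z^*\mathbf 1_n)$ and $\mathbf g_{-1}=\mathbf 0$. From (2),
$$\mathbf w_k=\Xi^k\mathbf g^*+\sum_{i=0}^{k}\Xi^{k-i}(\mathbf g_i-\mathbf g_{i-1}),\qquad \mathbf u_{k+1}=\Xi\mathbf u_k-\alpha\mathbf w_k .$$
Therefore
$$\mathbf u_k=\Xi^k\mathbf u_0-\alpha k\Xi^{k-1}\mathbf g^*-\alpha\sum_{i=0}^{k-1}(k-i)\Xi^{k-1-i}(\mathbf g_i-\mathbf g_{i-1}).$$
In the last sum, the coefficient of $\mathbf g_{k-1-t}$ is $(t+1)\Xi^t-t\Xi^{t-1}=\Xi_\infty+M_t$. Optimality of $z^*$ gives $\Xi_\infty\mathbf g^*=\mathbf 0$. So (3) holds with
$$nm_k=\mathbf 1_{\bar n}^\top\mathbf u_0-\alpha\sum_{i<k}\mathbf 1_n^\top\mathbf g_i,\qquad \mathbf r_k=E_k\mathbf u_0-\alpha kE_{k-1}\mathbf g^*. \qquad ∎$$

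**Proof of Lemma 3.** Iterating (4) gives $|E_t|\le cd\epsilon\sigma^t$, and $\mathbf y_k\to n\boldsymbol\pi$ gives $|D|\le\tilde y$. Put $\Gamma=cd\epsilon\tilde y/(1-\sigma)^2$. Taking norms and summing over $t$ in the two expressions
$$M_t=(t+1)E_t-tE_{t-1}=E_t+t(\Xi-I)E_{t-1}$$
yields $K\le2\Gamma$ and $K\le(1-\sigma+\xi)\Gamma$, respectively.

Let $0<\alpha<\bar\alpha$ and $s=\alpha L$. By (5), $s<1/\bar n$ and $\delta\alpha+\theta\alpha^2<\bar n\mu(1-\sigma)^2$. Divide the latter inequality by its right side. Since $y\tilde y\ge1$ and $L/(\bar n\mu)>s$, we obtain
$$1>(1-\sigma+\xi)\Gamma s+\Gamma y\tilde y\Big(1+\frac{L}{\bar n\mu}\Big)s^2\ \ge\ Ks\Big(1+\frac{s+s^2}{2}\Big).$$
Now multiply by $1-s/2$. Because
$$\Big(1+\frac{s+s^2}2\Big)\Big(1-\frac s2\Big)=1+\frac{s^2(1-s)}4\ge1,$$
we get $1-s/2>Ks$, that is, $\alpha<\alpha^\star$. ∎

### B. The Printed Node-Level Update

This part is not needed for Theorem 1. Read literally, [1, Eq. (5)] replaces the first line of (2) by $\mathbf x_{k+1}=\Xi\mathbf x_k-\alpha B\mathbf w_k$. The first block column of $B$ consists of $I+A^{(0)},A^{(1)},\dots,A^{(\bar\tau)}$, where $A^{(r)}$ is the zero-one pattern of $P^{(r)}$. The other columns vanish.

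*Small step-sizes.* In the proof of Lemma 2, each matrix $k\Xi^{k-1}$ is replaced by $R_k=\sum_{l<k}\Xi^{k-1-l}B\Xi^l$. Put $b=\mathbf 1_{\bar n}^\top B\boldsymbol\pi>0$ and $Z=\sum_{l\ge0}E_l$. Substituting $\Xi^l=\Xi_\infty+E_l$ gives
$$R_k=kb\,\Xi_\infty+\Xi_\infty BZ+ZB\,\Xi_\infty+O(k\gamma^k).$$
Thus $R_k\mathbf g^*$ is a fixed multiple of $\boldsymbol\pi$ up to $O(k\gamma^k)$. Consequently, (3) holds with another $m_0$, with $\alpha b$ in place of $\alpha$, and with $M_t$ replaced by
$$M_t'=(R_{t+1}-R_t)/b-\Xi_\infty=O(t\gamma^t).$$
The proof of Theorem 1 then shows that $\mathbf z_k\to z^*\mathbf 1_n$ exponentially whenever $0<\alpha bL\big(1+2\sum_t|DM_t'|\big)<2$.

*Failure on the range (5).* Arrange three groups of $N$ nodes in a cycle, and let each node transmit without delay to all nodes of the next group. Take $f_j(z)=z^2/2$ and $\omega=e^{2\pi i/3}$. The matrix $P$ is normal and doubly stochastic, and $B=(N+1)P+I$. The two share an eigenvector with $\nu=(1+N\omega)/(N+1)$ and $\beta=N\omega+2$.

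In the Euclidean norm, $c=d=\epsilon=y=\tilde y=1$ and $\sigma=|\nu|$. As $N\to\infty$, we have $1-\sigma\sim3/(2N)$ and $\xi\to\sqrt3$, so $N^2\bar\alpha\to9/(4\sqrt3)>1$. Hence $\alpha=N^{-2}$ lies in $(0,\bar\alpha)$ for large $N$. For this step-size, the roots of (8) are
$$\zeta=\omega\Big(1\pm\sqrt{(\bar\omega-1)/N}\Big)+O(1/N).$$
Since $\sqrt{\bar\omega-1}$ has nonzero real part, one root lies outside the unit circle for large $N$. By Section V, the printed variant then has a divergent trajectory.
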